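# Tight Bounds for the Evolution of Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the worst-case time that the replicator dynamics needs to reach an $\epsilon$-approximate equilibrium in a singlecommodity network. Fischer and Vöcking gave the bounds $\mathcal O(\epsilon^{-3}\ln r)$ and $\Omega(\epsilon^{-1}\ln r)$, where $r$ is the ratio between maximal and optimal latency. We show that the answer is
$$\Theta\Big(\min\Big\{\epsilon^{-3}\ln r,\ \epsilon^{-3/2}\sqrt{H\ln r}\Big\}\Big),$$
where $H\ge1$ bounds the relative entropy of an equilibrium with respect to the initial population. If the agents start on uniformly random paths, $H$ is at most the logarithm of the number of paths, and the dependence on both $\epsilon$ and $r$ drops to its square root.

For parallel links we obtain the tight bound $\Theta(\epsilon^{-2}\ln(1/\epsilon)\ln r)$ for arbitrary initial populations.

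## 1 Introduction

An equilibrium predicts the traffic in a network only if the users can find it quickly and with little information. Fischer and Vöcking [7] studied this question for the replicator dynamics, in which agents imitate others who are doing better. They call a population an $\epsilon$-approximate equilibrium if at most an $\epsilon$-fraction of the agents have latency at least $1+\epsilon$ times the average. Their main theorem states that a singlecommodity network reaches such a state in time $\mathcal O(\epsilon^{-3}\ln r)$. They also sketch a lower bound of $\Omega(\epsilon^{-1}\ln r)$ on parallel links.

The upper bound was carried over to round-based policies by Fischer, Räcke and Vöcking [6], and to finitely many agents by Ackermann et al. [1]. These bounds are again cubic in $1/\epsilon$ and logarithmic in a ratio of potentials, and they contain the elasticity of the latency functions as a further factor. Another line of work treats routing as online learning [3, 9, 11]. Its convergence rates concern additive errors and depend polynomially on the size or the slope of the latencies. To our knowledge, the gap left in [7] has remained open.

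We close this gap and strengthen the upper bound. If $T_0$ denotes the bound of [7] and $H$ the initial relative entropy, then the total time spent outside approximate equilibria is at most $\min\{T_0,\sqrt{HT_0}\}$. This holds for the unchanged dynamics, in every network, however steep the latency functions are. We prove a lower bound that matches in all parameters simultaneously, already for the first visit to an approximate equilibrium. In particular, $\epsilon^{-3}\ln r$ is the right order when nothing is known about the network or the initial population. Parallel links are faster by a factor of almost $1/\epsilon$.

The upper bound builds on known tools. The potential [2] and the entropy both appear in [7], where they serve separate purposes. The inequality linking them is standard for mirror descent [10], and weighting the dissipation by time is classical for convex gradient flows [5]. A square root of a logarithm also occurs in the path length bound of Gupta et al. [8] for quadratic objectives. Most of our work goes into the lower bound. There, many small groups of agents take turns at being dissatisfied, while steep edges keep the sizes of the groups almost constant.

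Section 2 recalls the model, and Section 3 relates potential and entropy. Section 4 states the results, Section 5 contains the proofs, and Section 6 lists open problems.

## 2 Known Models

### 2.1 Selfish Routing

Let $G=(V,E)$ be a network with a source and a sink, and let $P$ be the set of paths between them. Each edge has a non-negative, non-decreasing latency function $l_e$ on $[0,1]$. We assume Lipschitz continuity so that the dynamics is well defined. The Lipschitz constant enters none of our bounds.

A *population* is a probability vector $\boldsymbol x=(x_p)_{p\in P}$. Edge loads, path latencies and the average latency are
$$x_e=\sum_{p\ni e}x_p,\qquad l_p=\sum_{e\in p}l_e(x_e),\qquad \bar l=\sum_p x_pl_p .$$
Let $l_{\max}=\max_p\sum_{e\in p}l_e(1)$ and $l^*=\min_{\boldsymbol x}\bar l(\boldsymbol x)$. We assume $l^*>0$ and put $r=l_{\max}/l^*$. Asymptotic statements refer to $r\ge2$.

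The potential of Beckmann et al. [2] is
$$\Phi(\boldsymbol x)=\sum_e\int_0^{x_e}l_e(z)\,dz .$$
It is convex with gradient $\boldsymbol l=(l_p)_{p\in P}$, and its minimisers are the Wardrop equilibria. Since $\bar l=\sum_e x_el_e(x_e)$, monotonicity gives $\Phi\le\bar l$.

### 2.2 The Replicator Dynamics

The *relative replicator dynamics* of [7] is
$$\dot x_p=x_p\,\frac{\bar l-l_p}{\bar l}.\tag{1}$$
It preserves the support of the population. A *restricted Wardrop equilibrium* minimises $\Phi$ among the populations supported within the support of $\boldsymbol x(0)$. We write $\Phi^*$ for this minimum.

It is useful to separate the two roles that $\epsilon$ plays in [7].

**Definition 1.** *A population is at a $(\delta,\epsilon)$-equilibrium if the paths with $l_p\ge(1+\epsilon)\bar l$ carry total flow at most $\delta$.*

Throughout, $\delta,\epsilon\in(0,1]$. The case $\delta=\epsilon$ is the $\epsilon$-approximate equilibrium.

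## 3 Potential and Entropy

Let $D(\boldsymbol y\|\boldsymbol x)=\sum_p y_p\ln(y_p/x_p)\ge0$ denote the relative entropy.

**Definition 2.** *The initial entropy $H$ is the minimum of $D(\boldsymbol x^*\|\boldsymbol x(0))$ over all restricted Wardrop equilibria $\boldsymbol x^*$.*

If $x_{\min}$ is the smallest positive entry of $\boldsymbol x(0)$, then $H\le\ln(1/x_{\min})$.

We use a second clock $\tau$, defined by $dt=\bar l\,d\tau$, and write primes for derivatives with respect to it. Equation (1) becomes
$$x_p'=x_p(\bar l-l_p).\tag{2}$$
A set $S$ of values of $\tau$ corresponds to real time $\int_S\bar l\,d\tau$. Let $v=\sum_p x_p(l_p-\bar l)^2$ be the variance of the latency.

**Proposition 1.** *Every solution of (2) satisfies $\Phi'=-v$ and*
$$\int_0^\infty\tau\,v\,d\tau\ \le\ \int_0^\infty(\Phi-\Phi^*)\,d\tau\ \le\ H .$$

Thus the later dissatisfaction occurs, the more entropy it consumes.

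## 4 Speed of Convergence

Let $T$ be the total real time during which the solution of (1) is not at a $(\delta,\epsilon)$-equilibrium. The time until the first visit to such an equilibrium is at most $T$. Put
$$T_0=\frac{2+\ln r}{\delta\epsilon^2}.$$

**Theorem 1.** *For every singlecommodity network and every initial population,*
$$T\le\min\big\{T_0,\ \sqrt{H\,T_0}\big\}.$$

The first term is the bound of [7]. For the uniform initial population we have $H\le\ln|P|\le|E|$. An $\epsilon$-approximate equilibrium is then reached in time
$$\mathcal O\big(\epsilon^{-3/2}\sqrt{\ln|P|\cdot\ln r}\,\big).$$
For polynomial latencies the dependence on $r$ disappears.

**Corollary 1.** *If all latency functions are polynomials of degree at most $d$ with non-negative coefficients, then*
$$T\le2(d+1)H+\sqrt{\frac{H\,(2+\ln(2d+2))}{\delta\epsilon^2}} .$$

Theorem 1 is optimal in all four parameters. We have not optimised the constants.

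**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $\delta,\epsilon\le10^{-5}$, $r\ge2$ and $H\ge1$, there are a singlecommodity network with $l_{\max}/l^*\le r$ and an initial population with initial entropy at most $H$ for which no $(\delta,\epsilon)$-equilibrium is reached before time*
$$c\cdot\min\big\{T_0,\ \sqrt{H\,T_0}\big\}.$$
*If $H\ge\max\{10^5\delta\ln r,\ (\delta\ln r)^{-1},\ \ln(1/\delta)\}$, the initial population can be chosen uniform on $P$, with $\ln|P|\le7H$.*

Taking $\delta=\epsilon$ and $H=T_0$ gives the lower bound $\Omega(\epsilon^{-3}\ln r)$. On parallel links, by contrast, the factor $1/\delta$ can be replaced by its logarithm, regardless of $H$.

**Theorem 3.** *On parallel links, every initial population satisfies*
$$T\le12\,\epsilon^{-2}\,(1+\ln(1/\delta))\ln r .$$
*For $\delta,\epsilon\le1/100$ and $r\ge2$, there are instances on parallel links with $l_{\max}/l^*\le r$ that need time $\Omega(\epsilon^{-2}\ln(1/\delta)\ln r)$ to reach a $(\delta,\epsilon)$-equilibrium.*

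Finally, consider several commodities with total demand $1$. Let $\bar l_{i(p)}$ be the average latency of the commodity of path $p$, and let $\bar l$ remain the average over all agents. Theorem 1 extends to this setting if speeds and deviations are both measured against $\bar l$.

**Theorem 4.** *Under the dynamics $\dot x_p=x_p(\bar l_{i(p)}-l_p)/\bar l$, the paths with $|l_p-\bar l_{i(p)}|\ge\epsilon\bar l$ carry flow more than $\delta$ for total time at most $\min\{T_0,\sqrt{HT_0}\}$.*

This differs from the multicommodity model of [7], in which each commodity uses its own average for both purposes.

## 5 Proofs

We begin with the upper bounds for general networks.

*Proof (of Proposition 1).* By (2), $\Phi'=\sum_p x_p(\bar l-l_p)l_p=-v$. Let $\boldsymbol x^*$ attain the minimum in Definition 2. Convexity of $\Phi$ gives
$$D(\boldsymbol x^*\|\boldsymbol x)'=\sum_p x_p^*(l_p-\bar l)=(\boldsymbol x^*-\boldsymbol x)\cdot\boldsymbol l(\boldsymbol x)\le\Phi^*-\Phi(\boldsymbol x).$$
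Integrating and using $D\ge0$ proves the second inequality. For the first, integrate by parts:
$$\int_0^s\tau v\,d\tau=\int_0^s\big(\Phi(\boldsymbol x(\tau))-\Phi(\boldsymbol x(s))\big)\,d\tau\le\int_0^s(\Phi-\Phi^*)\,d\tau .\qquad\square$$

The average latency need not be monotone in time. The next lemma uses only its range.

**Lemma 1.** *Let $S\subseteq[0,\infty)$ and $f:S\to[\alpha,R\alpha]$ be measurable, with $\alpha>0$ and $R\ge1$. If $\int_S\tau f^2\,d\tau\le B$, then $\int_S f\,d\tau\le\sqrt{B(2+\ln R)}$.*

*Proof.* For $\lambda>0$ we have $f\le\lambda\tau f^2+h(\tau)$, where $h(\tau)$ is the positive part of $\max_{\alpha\le z\le R\alpha}(z-\lambda\tau z^2)$. The maximiser is $z=R\alpha$ up to $\tau=1/(2\lambda R\alpha)$, then $z=1/(2\lambda\tau)$ up to $\tau=1/(2\lambda\alpha)$, and then $z=\alpha$. Beyond $\tau=1/(\lambda\alpha)$ the function $h$ vanishes. Integrating over the three ranges gives
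$$\int_S f\,d\tau\le\lambda B+\frac3{8\lambda}+\frac{\ln R}{4\lambda}+\frac1{8\lambda}=\lambda B+\frac{2+\ln R}{4\lambda}.$$
Now minimise over $\lambda$. $\square$

*Proof (of Theorem 1).* Let $S$ be the set of values of $\tau$ at which the population is not at a $(\delta,\epsilon)$-equilibrium. On $S$ we have $v\ge\delta\epsilon^2\bar l^2$. By Proposition 1,
$$\int_S\tau\,\bar l^2\,d\tau\le\frac H{\delta\epsilon^2}.\tag{3}$$
Since $l^*\le\bar l\le rl^*$, Lemma 1 yields $T=\int_S\bar l\,d\tau\le\sqrt{HT_0}$.

The other bound follows as in [7]. From $\Phi'=-v$, $\bar l\ge\max\{\Phi,l^*\}$ and $0\le\Phi\le l_{\max}$ we get
$$\delta\epsilon^2\,T\le\int_0^\infty\frac v{\bar l}\,d\tau\le\int_0^{l_{\max}}\frac{dz}{\max\{z,l^*\}}=1+\ln r.\qquad\square$$

*Proof (of Corollary 1).* Here $\Phi\le\bar l\le(d+1)\Phi$, and so $\Phi^*>0$. While $\Phi>2\Phi^*$, we have $\bar l\le2(d+1)(\Phi-\Phi^*)$. By Proposition 1 this period lasts for real time at most $2(d+1)H$. Afterwards $\Phi^*\le\bar l\le(2d+2)\Phi^*$. Apply (3) and Lemma 1 with $R=2d+2$ to the remaining part of $S$. $\square$

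*Proof (of Theorem 4).* The same change of clock gives $x_p'=x_p(\bar l_{i(p)}-l_p)$. Then $\Phi'=-v$ for $v=\sum_p x_p(l_p-\bar l_{i(p)})^2$. Since $\boldsymbol x^*$ and $\boldsymbol x$ route the same demands, $\sum_p x_p^*\bar l_{i(p)}=\boldsymbol x\cdot\boldsymbol l$. Hence $D(\boldsymbol x^*\|\boldsymbol x)'=(\boldsymbol x^*-\boldsymbol x)\cdot\boldsymbol l$, and Proposition 1 holds. At the times in question $v\ge\delta\epsilon^2\bar l^2$, so the proof of Theorem 1 applies unchanged. $\square$

For the lower bound we first construct a trajectory, and then latency functions for which it is an exact solution. This rests on a simple observation. If the load of an edge strictly decreases in time, then any non-increasing schedule for its latency is a non-decreasing function of its load.

*Proof (of Theorem 2).* Set
$$n=\Big\lfloor\frac{10^{-4}}\delta\Big\rfloor,\qquad b=\min\Big\{\sqrt{\frac{nH}{2\ln r}},\ \frac{10^{-4}n}\epsilon\Big\},\qquad a=\frac b{400\epsilon},$$
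$$\beta=\max\{1,b\},\qquad N=\lceil\beta\ln r\rceil,\qquad q=r^{1/N},\qquad\eta=\frac1{5Nr}.$$
Since $\beta\ln r>1/2$, we have
$$N\le2\beta\ln r,\qquad\frac1{2\beta}\le\ln q\le\frac1\beta\le1,\qquad\eta\le q-1.\tag{4}$$
We shift the clock so that the process starts at $\tau=1$, and follow it until $\tau=r$. Let $\tau_k=q^k$. For $1\le k\le N$, *phase $k$* is the interval $[\tau_{k-1},\tau_k]$.

**The network.** All paths begin with a common edge of constant latency $L=6a/r$. It is followed by $n+1$ parallel *branches*.

- Branch $0$ is a Braess network [4]. Two of its edges are *toll edges*, and the other three have latency zero. One of its three paths uses both toll edges. Each of the other two paths uses a different one of them.
- Branch $g\in\{1,\dots,n\}$ consists of an edge called its *gate*, followed in series by one *switch* for each index in $I_g=\{1\le k\le N: k\equiv g\pmod n\}$. A switch is a toll edge in parallel with an edge of latency zero.

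**The schedules.** Both toll edges of branch $0$ will have latency $\theta_0(\tau)=a/\tau$. The toll edge of switch $k$ will have latency $\theta_k(\tau)$. Here $\theta_k$ is a smooth non-increasing function that equals $c_k:=b/\tau_k$ for $\tau\le\tau_k$ and equals $\eta c_k$ for $\tau\ge\tau_k+\eta$.

In phase $k$, every switch $j\le k-2$ has reached its final value, by (4). Therefore
$$\sum_{1\le j\le k-2}\theta_j\le N\eta b=\frac b{5r}.\tag{5}$$
The switches $j\ge k-1$ of any one branch contribute at most
$$\frac{b/\tau_{k-1}}{1-q^{-n}}\le\frac{qb}\tau\Big(1+\frac1{n\ln q}\Big)\le\frac{\mathrm e\,b}\tau\Big(1+\frac{2\beta}n\Big).$$
Since $\beta/n\le10^{-4}/\epsilon$ and $1\le10^{-5}/\epsilon$, it follows that
$$\sum_{j\in I_g}\theta_j(\tau)\le\frac{3b}\tau\Big(1+\frac{2\beta}n\Big)\le\frac a{2\tau}\qquad(1\le g\le n,\ 1\le\tau\le r).\tag{6}$$

**The flow within the branches.** Fix arbitrary numbers $\omega_1,\dots,\omega_N\in[0,1]$. They matter only for the last assertion of the theorem. For $0\le k\le N$ define $y_k=1/(1+\mathrm e^{-u_k})$, where
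$$u_k'=-\theta_k,\qquad u_0(1)=-\ln2,\qquad u_k(1)=\omega_k+c_k(\tau_k-1)\quad(k\ge1).$$
Then
$$(\ln y_k)'=\theta_ky_k-\theta_k,\qquad(\ln(1-y_k))'=\theta_ky_k.\tag{7}$$

An agent of branch $g\ge1$ uses the toll edge of switch $k\in I_g$ with probability $y_k$, independently for different $k$. In branch $0$, a share $y_0\le1/3$ uses both toll edges, and the rest splits evenly between the other two paths. The average tolls are
$$\mu_0=\theta_0(1+y_0),\qquad\mu_g=\sum_{k\in I_g}\theta_ky_k .$$
By (6),
$$\frac a\tau\le\mu_0\le\frac{4a}{3\tau},\qquad\frac a{2r}\le\mu_0-\mu_g\le\frac{4a}3\quad(g\ge1).\tag{8}$$

**The flow between the branches.** Let $K$ be a large number. None of the functions defined so far depends on it. Gate $g$ has the latency function
$$\pi_g(z)=\min\Big\{2a,\ \max\Big\{0,\ \mu_0(1)-\mu_g(1)+K\Big(z-\frac1{4n}\Big)\Big\}\Big\}.$$
Let the branch flows $m_0,\dots,m_n$ solve
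$$m_g'=m_g(\Lambda-\Lambda_g),\qquad m_0(1)=\frac34,\qquad m_g(1)=\frac1{4n}\quad(g\ge1),\tag{9}$$
where $\Lambda_0=\mu_0$, $\Lambda_g=\pi_g(m_g)+\mu_g$ for $g\ge1$, and $\Lambda=\sum_g m_g\Lambda_g$. This system is Lipschitz on the simplex and preserves it, so it has a unique solution on $[1,r]$.

We claim that, as $K\to\infty$ with all other parameters fixed,
$$\Lambda_g=\mu_0+\mathcal O(1/K),\qquad m_g=m_g(1)+\mathcal O(1/K),\qquad m_g'=\mathcal O(1/K)\tag{10}$$
uniformly on $[1,r]$, and that all gate latencies stay positive.

To see this, put $w_g=\Lambda_g-\mu_0$, so that $w_0=0$ and $w_g(1)=0$. Choose $M>\max_{g,\tau}|\mu_g'-\mu_0'|$ and let $\zeta=10nM/K$. Consider a time at which $|w_g|\le\zeta$ for all $g$. For large $K$ and $g\ge1$, (8) shows that $\pi_g(m_g)=\mu_0-\mu_g+w_g$ lies in $(0,2a)$. So every gate is on its linear piece, and $|m_g-1/(4n)|\le2a/K$. In particular $m_g\ge1/(5n)$ and $m_0\ge1/2$. Moreover,
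$$w_g'=Km_g\Big(\sum_{h=1}^n m_hw_h-w_g\Big)+\mu_g'-\mu_0' .$$
The sum has absolute value at most $\zeta/2$. Hence $w_g=\zeta$ implies $w_g'<-K\zeta/(10n)+M=0$, and likewise $w_g=-\zeta$ implies $w_g'>0$. There can thus be no first time at which some $|w_g|$ reaches $\zeta$. Together with (9), this proves the claim.

The branch flows $m_g$ and the shares $y_k$ define a population $\boldsymbol x(\tau)$ of full support.

**The latency functions.** The toll edge of switch $k\in I_g$ has load $m_gy_k$. Each toll edge of branch $0$ has load $m_0(1+y_0)/2$. On $[1,r]$ the derivatives $y_k'=-\theta_ky_k(1-y_k)$ are bounded above by a negative number independent of $K$. By (10), all these loads have strictly negative derivatives when $K$ is large.

Define a population $\boldsymbol x^*$ of the same product form by
$$m_g^*=\frac1{4n}-\frac{\mu_0(1)-\mu_g(1)}K\quad(g\ge1),\qquad m_0^*=1-\sum_{g\ge1}m_g^*,$$
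$$y_0^*=0,\qquad u_k^*=u_k(1)-2b\quad(k\ge1).$$
Every toll edge has a smaller load in $\boldsymbol x^*$ than in $\boldsymbol x(r)$:

- For switch $k\in I_g$, we have $m_g^*<m_g(r)$ because $\pi_g(m_g^*)=0<\pi_g(m_g(r))$. Also $u_k^*<u_k(r)$, because $\int_1^r\theta_k\,d\tau\le b+\eta b(1+r)<2b$.
- For branch $0$, both $m_0^*$ and $m_0(r)$ tend to $3/4$ as $K\to\infty$, while $y_0(r)>0$ is fixed.

For a toll edge $e$ with schedule $\theta$, we now set
$$l_e(x_e(\tau))=\theta(\tau)\qquad(1\le\tau\le r).$$
We extend $l_e$ by the constant $\theta(1)$ above $x_e(1)$, by zero below $x_e^*$, and linearly on $[x_e^*,x_e(r)]$. This function is non-decreasing and Lipschitz.

With these latencies, $\bar l=L+\Lambda$ along $\boldsymbol x(\tau)$. Let $p$ be a path in branch $g$, and let $\theta_p$ be the sum of its tolls. Then $l_p=L+\Lambda_g-\mu_g+\theta_p$, and (7) and (9) give
$$(\ln x_p)'=(\Lambda-\Lambda_g)+(\mu_g-\theta_p)=\bar l-l_p .$$
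So $\boldsymbol x(\tau)$ is the solution of (2). By (8) and (10), for large $K$ it satisfies
$$\frac a\tau\le\bar l\le\frac{8a}\tau .\tag{11}$$

**Ratio and entropy.** In $\boldsymbol x^*$ all gates and toll edges have latency zero. Hence $\boldsymbol x^*$ is a Wardrop equilibrium and $l^*=L$. By (6), $l_{\max}\le L+3a$, so $l_{\max}/l^*\le1+r/2\le r$.

Let $\psi(u)=\ln(1+\mathrm e^u)$. The relative entropy between two Bernoulli distributions with log-odds $u^*$ and $u$ is $\psi(u)-\psi(u^*)-\psi'(u^*)(u-u^*)$. We have $0\le\psi'\le1$ and $0\le\psi''\le1/4$. For $u-u^*=2b$, the relative entropy is therefore at most $\min\{2b,b^2/2\}\le2b^2/\beta$. For large $K$, the chain rule and (4) give
$$D(\boldsymbol x^*\|\boldsymbol x(1))\le D(\boldsymbol m^*\|\boldsymbol m(1))+\ln\frac32+\frac N{4n}\cdot\frac{2b^2}\beta\le\frac12+\frac{b^2\ln r}n\le H .$$

**No approximate equilibrium is reached.** Fix $\tau$ in phase $k$, and let $g$ be the branch containing switch $k$. For $j\ge k$ we have $u_j=\omega_j+b(1-\tau/\tau_j)$. In particular $0\le u_k\le1+b\ln q\le2$, so
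$$\tfrac12\le y_k\le\tfrac89 .$$
Draw a random agent of branch $g$. Let $X$ be its total toll at the switches other than $k$, minus the expectation of that total. Then
$$\operatorname{Var}X=\sum_{j\in I_g\setminus\{k\}}\theta_j^2\,y_j(1-y_j).$$

Since $n\ge2$, the indices $j<k$ in this sum satisfy $j\le k-2$. By (5) and $c_k\ge b/r$, they contribute at most $c_k^2$. For $j=k+i$ with $i\ge1$, we have $\theta_j=c_kq^{-i}$ and $1-y_j\le\exp(-b(1-q^{-i}))$. The function $f(z)=\exp(-z-b(1-\mathrm e^{-z}))$ is decreasing, so these indices contribute at most
$$c_k^2\sum_{i\ge1}f(i\ln q)\le\frac{c_k^2}{\ln q}\int_0^\infty f(z)\,dz=\frac{c_k^2}{\ln q}\cdot\frac{1-\mathrm e^{-b}}b\le\frac{c_k^2}{\beta\ln q}\le2c_k^2 .$$
Thus $\operatorname{Var}X\le3c_k^2$. The one-sided Chebyshev inequality gives
$$\Pr[X\ge-c_k/18]\ge\frac1{1+3\cdot18^2}=\frac1{973}.$$

Independently of $X$, the agent uses the toll edge of switch $k$ with probability at least $1/2$. In that case it pays $c_k(1-y_k)\ge c_k/9$ more than the average at this switch. Hence more than a $1/2000$-fraction of branch $g$ has latency at least $L+\Lambda_g+c_k/18$. These agents carry flow more than $1/(10^4n)\ge\delta$.

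By (10), (11) and $c_k\ge b/(\mathrm e\tau)$, their latency exceeds $\bar l$ by at least
$$\frac b{18\,\mathrm e\,\tau}-\mathcal O(1/K)\ \ge\ \frac b{50\tau}=\frac{8a\epsilon}\tau\ \ge\ \epsilon\bar l$$
for large $K$. So no $(\delta,\epsilon)$-equilibrium occurs for $\tau\in[1,r]$. By (11), this interval lasts for real time at least $a\ln r$. Since $n=\Theta(1/\delta)$ and $r\ge2$, we have $a\ln r=\Omega(\min\{T_0,\sqrt{HT_0}\})$.

**Uniform initial populations.** The additional assumption on $H$ implies $1\le b\le H$ and $\ln(4n)\le H$. Let $Q=2\lceil\mathrm e^b\rceil$, so that $Q\ge6$ and $\ln Q\le3b$. As $j$ runs from $1$ to $Q/2$, the numbers $\ln((Q-j)/j)$ decrease from at least $b$ to $0$, in steps of at most $\ln(8/3)<1$. Since $0\le c_k(\tau_k-1)\le b$, we can choose $\omega_k\in[0,1]$ such that $y_k(1)=1-j_k/Q$ for an integer $j_k$.

We now add bundles of parallel edges of latency zero:

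- In switch $k$, put a bundle of size $Q-j_k$ in front of the toll edge, and replace the other edge by a bundle of size $j_k$.
- Append bundles of size $Q$ until every branch $g\ge1$ has $Q^{\lceil N/n\rceil}$ paths.
- Put a bundle of size $nQ^{\lceil N/n\rceil}$ in front of branch $0$.

Each old path is replaced by copies of equal latency, and the uniform population on the new paths projects to $\boldsymbol x(1)$. The projected dynamics is therefore unchanged. So is the entropy bound, as we may spread $\boldsymbol x^*$ evenly over the copies. Finally, $|P|=4nQ^{\lceil N/n\rceil}$, and thus
$$\ln|P|\le\ln(4n)+3b\Big(\frac{2b\ln r}n+1\Big)\le H+3H+3H=7H.\qquad\square$$

On parallel links we can use a separate potential for each latency level.

*Proof (of Theorem 3).* For a level $\theta>0$, let $z_e$ be the largest $z\in[0,1]$ with $l_e(z)\le\theta$, or $0$ if there is none. A link with $x_e>0$ has latency above $\theta$ exactly if $x_e>z_e$. Define
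$$W_\theta=\sum_e\max\{0,x_e-z_e\}\ \le\sum_{e:\,l_e>\theta}x_e\ \le1 .$$
This function is Lipschitz in $t$. Since $\dot x_e=0$ almost everywhere on the set where $x_e=z_e$, for almost all $t$ we have
$$\dot W_\theta=-\sum_{e:\,l_e>\theta}x_e\frac{l_e-\bar l}{\bar l}=\sum_{e:\,l_e\le\theta}x_e\frac{l_e-\bar l}{\bar l}.$$
The first expression is non-positive if $\theta\ge\bar l$, and the second is non-positive if $\theta\le\bar l$. So $W_\theta$ never increases.

Consider the levels $(1+\epsilon/3)^jl^*$ for $j\ge1$. Charge each time at which the population is not at a $(\delta,\epsilon)$-equilibrium to the smallest level $\theta\ge(1+\epsilon/3)\bar l$. Then
$$\theta<(1+\epsilon/3)^2\,\bar l\le(1+\epsilon)\bar l\le l_{\max},$$
where the last step holds because some link has latency at least $(1+\epsilon)\bar l$. Hence at most $\ln r/\ln(1+\epsilon/3)\le4\epsilon^{-1}\ln r$ levels are charged.

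At a time charged to $\theta$, the links with latency above $\theta$ carry flow at least $\max\{\delta,W_\theta\}$. So $\dot W_\theta\le-(\epsilon/3)\max\{\delta,W_\theta\}$. The total time charged to $\theta$ is therefore at most
$$\frac3\epsilon\int_0^1\frac{dz}{\max\{\delta,z\}}=\frac3\epsilon\,(1+\ln(1/\delta)).$$
This proves the upper bound.

For the lower bound we use geometrically decreasing constant latencies as in [7], with more links and an explicit timing. Let
$$\rho=\frac1{1-10\epsilon},\qquad J=\Big\lfloor\frac{\ln r}{\ln\rho}\Big\rfloor\ge2,\qquad s=\ln\frac1{6\delta}.$$
Then $\rho\,\mathrm e^{-s}\le1/4$ and $\mathrm e^{-s/\rho}\le1/2$. Link $j\in\{0,\dots,J\}$ has latency $l_j=\rho^{-j}$. Put $\gamma_j=l_{j-1}-l_j$, $\tau_1=0$ and $\tau_{j+1}=\tau_j+s/\gamma_j$. By (2), the initial population can be chosen such that
$$x_j/x_{j-1}=\exp(\gamma_j(\tau-\tau_j))\qquad(1\le j\le J).$$

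Let $1\le j<J$ and $\tau\in[\tau_j,\tau_{j+1}]$. Then $\mathrm e^{-s}x_j\le x_{j-1}\le x_j$ and $x_{j+1}\le x_j$. Furthermore, $x_{i-1}\le\mathrm e^{-s}x_i$ for $i<j$, and $x_i\le\mathrm e^{-s/\rho}x_{i-1}$ for $i\ge j+2$. Summing the two geometric tails gives $x_j\ge1/5$, and so $x_{j-1}\ge6\delta/5>\delta$. Since $l_{j-1-h}-l_{j-1}\le h\rho^h\gamma_j$, we also have
$$l_{j-1}-\bar l\ \ge\ x_j\gamma_j\Big(1-\sum_{h\ge1}h\,4^{-h}\Big)\ \ge\ \frac{\gamma_j}{10}=\epsilon\,l_{j-1}.$$
Hence $l_{j-1}\ge(1+\epsilon)\bar l$, and the population is not at a $(\delta,\epsilon)$-equilibrium.

As $\bar l\ge l_j/5$, the interval $[\tau_j,\tau_{j+1}]$ lasts for real time at least $s/(5(\rho-1))=\Omega(\epsilon^{-1}\ln(1/\delta))$. There are $J-1=\Omega(\epsilon^{-1}\ln r)$ consecutive intervals of this kind, starting at time $0$. $\square$

## 6 Conclusions and Open Problems

In singlecommodity networks, the worst-case convergence time of the replicator dynamics is $\Theta(\min\{T_0,\sqrt{HT_0}\})$. Cubic dependence on $1/\epsilon$ does occur, but only for very large initial entropy and never on parallel links. The following questions remain.

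- For uniform initial populations, Theorem 2 covers only part of the range of parameters. Is the exponent $3/2$ still optimal when $|P|$ and $r$ are polynomial in $1/\epsilon$?
- Which networks, besides parallel links, have a convergence time logarithmic in $1/\delta$ for all initial populations?
- The entropy argument needs a common clock for all commodities. Does a square-root bound hold when each commodity normalises by its own average latency, as in [7]?
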